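# Finite-sample confidence bands and minimax rates for spatial quantile fields under a PDE constraint

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study conditional quantile fields that satisfy a given linear partial differential equation up to a misfit of known size. The operator is only required to obey a maximum principle and not to create mass. This covers uniformly elliptic diffusion-transport-reaction operators with bounded measurable coefficients and incompressible, confined currents, on any bounded planar domain. Using convex programs, we construct confidence bands that hold simultaneously over locations and quantile levels, for independent responses with any distributions, any design and any sample size. We also define a critical radius through an integral test on the Green function, and prove that it bounds the minimax uniform error from below, up to a universal constant. Suppose that this radius is polynomially small, and that the design density and the response densities near the quantiles are bounded above and below. Then the bands attain the lower bound, with no logarithmic loss and with constants that do not depend on the domain or on the operator. Consequences include an adaptive non-crossing estimator, and exact rates for a channel with a uniform current and for a cusp.

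*Keywords:* Differential regularisation, Distribution-free inference, Maximum principle, Non-crossing quantiles, Sign tests

*2020 MSC:* Primary 62G15, Secondary 62G08, 62C20

## 1. Introduction

This work concerns the uncertainty of a quantile surface that is estimated with the help of a physical model. Environmental data are often skewed and heteroscedastic, and their spatial structure is shaped by coastlines, winds and currents. Castiglione et al. [4] address both features by penalising the quantile loss with the misfit of a Partial Differential Equation (PDE). In their study of the Gulf of Mexico, the domain follows the coast of Florida and the operator contains the Gulf Stream. They prove asymptotic normality on a fixed mesh, and list finite-sample inference and joint non-crossing estimation as open directions. Behind both lies a basic question: given a domain and an operator, how accurately can the quantile fields be known?

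Existing theory for PDE regularisation mostly concerns the conditional mean. Rates in integrated squared error are given in [1, 8], and minimax rates for constant-coefficient equations in [7]. Resampling tests are developed in [12]. The maximum principle is used in [13] to bound the uniform error of graph Laplacian regression, and truncated Green functions are used in [22] for regression on Dirichlet spaces. For conditional quantiles, the multivariate bands of [2, 5] are asymptotic and rest on Euclidean smoothness. Finite-sample inference by inversion of sign tests is available for parametric models [6] and for monotone or convex curves [9, 10, 11].

Sign tests are valid in any geometry. The difficulty is to prove that they are powerful. A wrong surface changes the signs of only the few observations lying between it and the truth, so it can escape detection by bending at those points. Shape constraints or a modulus of continuity prevent this. For a general domain and operator, no uniform modulus of continuity exists.

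We obtain three main results, for operators satisfying Assumption 1 below and a known bound on the misfit.

1. We construct bands with guaranteed simultaneous coverage for independent responses, whatever their distributions and locations (Theorem 1).
2. We compute from the Green function a radius $r_n$, and show that no estimator has uniform error of smaller order, even under known Gaussian noise (Theorem 3).
3. Under two-sided bounds on the design and response densities, and for small $r_n$, the bands have width of order at most $r_n\{1+\log n/\log(1/r_n)\}$ (Theorem 2). They are therefore optimal, operator by operator, whenever $r_n$ is polynomially small. In general the factor in braces cannot be removed (Proposition 1).

No Harnack inequality, volume doubling or symmetry of the operator is used in these theorems. They are replaced by an entropy argument, inspired by the entropy method for harmonic functions [3, 16].

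Section 2 presents the model and the critical radius, and Section 3 the algorithm. Section 4 states the main results. Section 5 computes rates in three settings, and Section 6 discusses limitations. All proofs are in the Appendix.

## 2. Spatial quantile regression model

Let $\Omega$ be the spatial domain and $\mu$ its area measure, normalised to have mass one. Integrals and the norms $\|\cdot\|_m$ refer to $\mu$; for fields, $\|\cdot\|_\infty$ is the supremum over all points. Sections 2–4 apply to any standard Borel probability space $(\Omega,\mu)$.

Given locations $p_1,\dots,p_n$, the responses $Y_1,\dots,Y_n$ are independent, and $Y_i$ has quantile function $\alpha\mapsto f_\alpha(p_i)$. Without changing the law of the data, we write
$$Y_i=f_{U_i}(p_i),$$
where the $U_i$ are independent, uniform on $(0,1)$, and independent of the locations. We seek inference on $f_\alpha$ for all $\alpha$ in a set $\mathcal A\subset(0,1)$.

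### 2.1. Differential constraint

As in [4], the leading example of operator is
$$Lf=-\operatorname{div}(\mathbf K\nabla f)+\mathbf b\cdot\nabla f+cf. \tag{1}$$
We use $L$ and its boundary conditions only through the Green function $G_t$ of $I+tL$. Fix $m\in[2,\infty]$, with conjugate exponent $m'$. Kernels act on functions by $G\psi(p)=\int G(p,q)\psi(q)\,dq$.

**Assumption 1.** The kernels $G_t(p,q)\ge0$, $t>0$, are jointly measurable, and:

(i) $\int G_t(p,q)\,dq\le1$ and $\|G_t(p,\cdot)\|_{m'}<\infty$ for every $p$;

(ii) the operators $R_t=tG_t$ satisfy $R_t-R_s=(s^{-1}-t^{-1})R_sR_t$ pointwise on bounded functions;

(iii) $\int G_t(p,q)\,dp\le1$ for almost every $q$.

Positivity and (i) express the maximum principle, (ii) is the resolvent identity, and (iii) says that mass is not created.

The assumption holds for (1) on any bounded open $\Omega\subset\mathbb R^2$, with homogeneous Neumann or Dirichlet conditions, in the following setting. The coefficients are bounded and measurable, $\mathbf K$ is uniformly positive definite, and $c\ge0$. The current is incompressible and confined, meaning that $\int\mathbf b\cdot\nabla\psi=0$ for all $\psi\in H^1(\Omega)$. Indeed, the semigroup and its adjoint are then sub-Markovian [19, Chapters 2 and 4], and interior regularity [14, Theorem 8.24] gives a square-integrable kernel at every point.

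For bounded measurable $f$ and $g\in L^m$, we write $Lf=g$ when $f=G_t(f+tg)$ everywhere, for all $t>0$. Given a forcing term $u\in L^m$ and $M>0$, the model is
$$f_\alpha\in\mathcal F(M)=\{f:\ \|Lf-u\|_m\le M\},\qquad\alpha\in\mathcal A. \tag{2}$$
For $m=2$, this is a bound on the penalty used in [4]. For $m=\infty$, it bounds the unmodelled sources pointwise.

### 2.2. Effective area and critical radius

By Assumption 1(ii), $R_t(p,\cdot)$ increases with $t$, and $(R_t-R_s)(p,\cdot)$ has mass at most $t-s$ for $s<t$. By dominated convergence, $t\mapsto t\|G_t(p,\cdot)\|_{m'}$ is continuous and non-decreasing, and it vanishes as $t\downarrow0$. For a target accuracy $r>0$, set
$$t(p)=\max\{t\in(0,3r/M]:\ Mt\|G_t(p,\cdot)\|_{m'}\le r\},\qquad\Gamma(p,q)=G_{t(p)}(p,q).$$
Thus $\Gamma(p,\cdot)$ averages as widely as a bias of size $r$ allows. We cut it at the height that leaves mass one half above:
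$$\theta(p)=\min\Big\{\theta\ge0:\int(\Gamma(p,q)-\theta)_+\,dq\le\tfrac12\Big\},\qquad H(p,q)=\min\{\Gamma(p,q),\theta(p)\}.$$
We call $V(p)=1/\theta(p)\in(0,\infty]$ the *effective area* at $p$. Put
$$N=nr^2,\qquad a(p)=NV(p),\qquad a_*=\inf_pa(p).$$

**Definition 1.** The radius $r$ is *admissible* if
$$a_*\ge1\qquad\text{and}\qquad N\int_\Omega e^{-a(p)}\,dp\le1. \tag{3}$$
The *critical radius* $r_n$ is the infimum of the admissible radii.

The first condition asks for enough data at the hardest location. The second accounts for how many hard locations there are. Neither involves the data.

## 3. Bound-tightening algorithm

Fix an admissible $r$ and an error probability $\delta\in(0,1/2]$.

### 3.1. Pivotal statistic

For a bounded function $S$ on $\Omega$, let
$$\langle S\rangle=\sup\Big\{\int wS:\ 0\le w\le N,\ \int w\le1\Big\}.$$
This functional is monotone and sublinear, and $\langle S\rangle\le z+N\int(S-z)_+$ for every $z\ge0$. For $v\in\mathbb R^n$, define
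$$\Phi(v)=\Big\langle\frac1n\sum_iH(\cdot,p_i)v_i\Big\rangle,\qquad Z=\Big\langle\sup_{0\le\alpha\le1}\Big|\frac1n\sum_iH(\cdot,p_i)\{\mathbb I(U_i\le\alpha)-\alpha\}\Big|\Big\rangle .$$
Given the locations, the law of $Z$ is known and can be simulated. Let $\kappa$ be its conditional $(1-\delta)$-quantile. This use of the quantile transformation follows [6, 11].

### 3.2. Convex formulation

Inverting sign tests directly gives a non-convex set. We instead replace each sign by its convex envelope over the current band, and iterate. This device is known as bound tightening in global optimisation [15].

For $B>0$, start from $\mathcal C^0_\alpha(B)=\{f\in\mathcal F(M):\|f\|_\infty\le B\}$. Given a non-empty $\mathcal C^j_\alpha(B)$, proceed as follows.

1. Compute the smallest closed interval $I_i$ that contains $\{f(p_i):f\in\mathcal C^j_\alpha(B)\}$.
2. Let $\varphi_i^+$ and $\varphi_i^-$ be the greatest convex minorants on $I_i$ of $v\mapsto\mathbb I(Y_i<v)$ and $v\mapsto\mathbb I(Y_i>v)$.
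3. Let $\mathcal C^{j+1}_\alpha(B)$ consist of the $f\in\mathcal C^j_\alpha(B)$ such that
$$\Phi\big(\{\varphi^+_i(f(p_i))-\alpha\}_i\big)\le\kappa,\qquad\Phi\big(\{\varphi^-_i(f(p_i))-1+\alpha\}_i\big)\le\kappa. \tag{4}$$

An empty set stays empty. The function $\Phi$ is convex and non-decreasing, so each $\mathcal C^j_\alpha(B)$ is convex, and an iteration consists of $2n$ convex programs.

The confidence set is $\mathcal C_\alpha=\bigcup_{B\in\mathbb N}\bigcap_j\mathcal C^j_\alpha(B)$. The *band* is its pointwise envelope, and the *width* is the supremum of the lengths of the resulting intervals.

**Remark 1 (Finite termination).** If a bound $\|f_\alpha\|_\infty\le B$ is known, Theorems 1 and 2 also hold for the single set $\mathcal C^j_\alpha(B)$, as soon as $j\ge C\log(2+B/r)$, with $C$ as in Theorem 2.

## 4. Finite-sample properties

Below, a statement holds with a given probability if it holds on an event of that probability.

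**Theorem 1 (Coverage).** *Under Assumption 1 and model (2), for every $n$ and every choice of locations,*
$$\mathrm P(f_\alpha\in\mathcal C_\alpha\ \text{for all }\alpha\in\mathcal A\mid p_1,\dots,p_n)\ge1-\delta.$$

The responses may have atoms or infinite moments. Bounding the width requires that the data be informative.

**Assumption 2.** For some $A>2$, the locations are independent with a common density taking values in $[1/A,A]$, and $\mathcal A\subset(1/A,1-1/A)$. Moreover, for $p\in\Omega$, $\alpha\in\mathcal A$ and $|\beta-\alpha|\le1/A$,
$$|\beta-\alpha|/A\le|f_\beta(p)-f_\alpha(p)|\le A|\beta-\alpha|.$$

No continuity of the densities is required, and the algorithm does not use $A$. Write
$$\ell=1+\frac{\log n}{\log(1/r)},\qquad\tau=\Big\{1+\frac{\log(8/\delta^2)}{a_*}\Big\}^{1/2}.$$

**Theorem 2 (Width).** *Let Assumptions 1 and 2 and model (2) hold. There is a constant $C$, depending only on $A$, with the following property. If $r$ is admissible and $\tau r\le1/C$, then, with probability at least $1-\delta-\exp(-r^{-1/2}/2)$,*
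$$\sup_{\alpha\in\mathcal A}\ \sup_{f\in\mathcal C_\alpha}\|f-f_\alpha\|_\infty\le C(\ell+\tau)\,r. \tag{5}$$

For the converse, consider the *Gaussian submodel*. Here $\mathcal A=\{\alpha\}$, the locations are independent with law $\mu$, and $Y_i=f(p_i)+\varepsilon_i$ with $f\in\mathcal F(M)$. The errors are Gaussian, with unit variance and $\alpha$-quantile zero. Assumption 2 holds, with $A$ depending only on $\alpha$.

**Theorem 3 (Lower bound).** *Let Assumption 1 hold, and let $\mathcal F(M/2)$ be non-empty, as it is when $u=0$. If $r$ is not admissible, then in the Gaussian submodel every estimator $\hat f$ satisfies*
$$\sup_{f\in\mathcal F(M)}\mathrm P_f\big(\|\hat f-f\|_\infty\ge r/512\big)\ge1/3 .$$

**Corollary 1 (Optimality).** *Under the assumptions of Theorems 2 and 3 on the model, suppose that $0<r_n\le n^{-\xi}$ for some $\xi>0$, and use an admissible $r\le2r_n$. There are $n_0$ and $C$, depending only on $(A,\delta,\xi)$, such that for $n\ge n_0$ the band has width at most $Cr_n$ with probability at least $1-2\delta$. Conversely, any band with coverage $1-\delta$ in the Gaussian submodel has, for some $f$, width at least $r_n/512$ with probability at least $1/3-\delta$.*

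In this regime $r_n$ is the minimax rate, and ignorance of the response distributions costs only a constant factor. The domain, the operator and $M$ may all vary with $n$. The next result shows that some restriction such as $r_n\le n^{-\xi}$ is needed.

**Proposition 1.** *Let $m=\infty$, $M=1$, $u=0$ and $\mathcal A=\{1/2\}$. For every integer $k\ge1$, there is a sequence of finite spaces, operators satisfying Assumption 1, sample sizes, and admissible radii $r\to0$ with $\ell=4k$, for which the following holds. In the Gaussian submodel with $f=0$, every band with the conditional coverage of Theorem 1 has width at least $\ell r/24$ with probability at least $1-2\delta-o(1)$.*

Point estimation does not require knowledge of $M$. We follow Lepski's principle [17]. Let $\mathcal M$ be a finite grid of misfit bounds, each with an admissible radius, and build the corresponding sets $\mathcal C_{\alpha,M}$ with error probability $\delta/|\mathcal M|$. Let $\hat M$ be the least $M\in\mathcal M$ for which some family $(\hat f_\alpha)_{\alpha\in\mathcal A}$, non-decreasing in $\alpha$, satisfies $\hat f_\alpha\in\mathcal C_{\alpha,M'}$ for all $\alpha$ and all grid values $M'\ge M$. Take such a family as the estimator. If there is none, put $\hat M=\infty$ and $\hat f_\alpha=0$.

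**Corollary 2 (Adaptive non-crossing estimation).** *The surfaces $\hat f_\alpha$ never cross. If Assumption 1 holds and (2) holds with some $M_0\in\mathcal M$, then $\hat M\le M_0$ with probability at least $1-\delta$. Suppose also that the conditions of Theorem 2 hold for $M_0$ and $\delta/|\mathcal M|$, and let $r,\ell,\tau$ be the corresponding values. Then $\sup_\alpha\|\hat f_\alpha-f_\alpha\|_\infty\le C(\ell+\tau)r$ with probability at least $1-2\delta-\exp(-r^{-1/2}/2)$.*

A grid of $O(\log n)$ values costs at most a factor of order $(\log\log n)^{1/2}$, and only a constant when $a_*\ge\log\log n$. Moreover, $\hat M$ is a finite-sample lower confidence bound for the misfit, up to the grid resolution. It therefore provides a test of the physical model.

## 5. Applications to currents and complex domains

We now evaluate (3), with $M=1$ and Neumann conditions. Put $\nu_n=(\log n)/n$.

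**Proposition 2.** *The following hold for all sufficiently large $n$.*

(a) *Let $\Omega\subset\mathbb R^2$ be a bounded Lipschitz domain, and let (1) be as in Section 2.1, with $\mathbf K\ge k_0\mathbf I$. Then $r_n\le C\nu_n^{1/(2+m')}$, where $C$ depends only on $\Omega$ and $k_0$.*

(b) *Let $\Omega=(\mathbb R/\mathbb Z)\times(0,1)$, $L=-\Delta+\eta\,\partial_1$ and $m=\infty$. Uniformly in $\eta\ge0$,*
$$r_n\asymp\begin{cases}\nu_n^{1/3},&\eta\le\nu_n^{-1/6},\\(\nu_n/\eta)^{2/7},&\nu_n^{-1/6}\le\eta\le\nu_n^{-2/5},\\ \nu_n^{2/5},&\eta\ge\nu_n^{-2/5}.\end{cases}$$

(c) *Let $\Omega=\{x:0<x_1<1,\ |x_2|<x_1^\gamma\}$ with $\gamma>1$, $L=-\Delta$ and $m=\infty$. Then $r_n\asymp n^{-2/(5+\gamma)}$.*

The radius is polynomially small in all three cases. Part (a) shows that neither rough diffusivities nor strong confined currents can worsen the usual rates, $\nu_n^{1/4}$ for $m=2$ and $\nu_n^{1/3}$ for $m=\infty$.

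Part (b) measures the value of a known current. As $\eta$ grows, the rate passes from the classical two-dimensional one to the one-dimensional one [20], through a regime with exponent $2/7$.

In part (c), the tip of the cusp alone determines the rate, and the usual logarithm disappears.

## 6. Discussion and future works

Under the conditions of Corollary 1, one integral test on the Green function determines both the minimax uniform error of a quantile field and the optimal width of a distribution-free band. The band also gives a simultaneous error bound for any fitted surface, including the estimator of [4]. We do not claim that this penalised estimator attains $r_n$.

The results have several limitations. The bands require an upper bound on the misfit, correct boundary conditions, and an operator that is not fitted to the same responses. The constant in (5) is large, although it plays no role in the algorithm. We have not studied the numerical performance of the method or the discretisation error of the convex programs.

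Assumption 1(iii) is used only for the lower bound. It can fail when a current enters through a Neumann boundary, and the exact rate in that case remains open. It would also be useful to obtain bands whose width is optimal at each location.

## Appendix

**Proof of Theorem 1:** Quantile functions are non-decreasing. Hence $\mathbb I(Y_i<f_\alpha(p_i))\le\mathbb I(U_i\le\alpha)$ and $\mathbb I(Y_i>f_\alpha(p_i))\le\mathbb I(U_i>\alpha)$.

Suppose that $Z\le\kappa$, an event of conditional probability at least $1-\delta$. If $f_\alpha\in\mathcal C^j_\alpha(B)$, then $f_\alpha(p_i)\in I_i$ for every $i$. By monotonicity of $\Phi$, both left-hand sides in (4) are at most $Z$ when $f=f_\alpha$. By induction, $f_\alpha\in\mathcal C^j_\alpha(B)$ for all $j$ whenever $B\ge\|f_\alpha\|_\infty$. □

The proof of Theorem 2 uses three lemmas. In them, Assumptions 1 and 2 hold and $r$ is admissible. Note that $\theta/n=r^2/a$ and $\theta\le N$. Where $\theta(x)=0$ we have $H(x,\cdot)=0$, and the moment bounds below are trivial.

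**Lemma 1.** *Let*
$$T(x)=\sup_{0\le\alpha\le1}\Big|\frac1n\sum_iH(x,p_i)\mathbb I(U_i\le\alpha)-\alpha\,\mathrm EH(x,p_1)\Big|.$$
*If $1\le\tau\le1/(2r)$, then $\mathrm P(\langle T\rangle>7A\tau r)\le4e^{-a_*\tau^2}$.*

*Proof.* Fix $x$ and take $\lambda=\tau a(x)/r$, so that $2\lambda\theta(x)/n\le1$. Symmetrise with independent random signs. Given the data, the symmetrised supremum is a maximum of partial sums, taken in the order of the $U_i$. Lévy's maximal inequality gives
$$\mathrm Ee^{\lambda T(x)}\le4\{\mathrm E\cosh(2\lambda H(x,p_1)/n)\}^n\le4e^{4A\lambda^2\theta(x)/n}=4e^{4A\tau^2a(x)}.$$
Here we used $\cosh v\le1+v^2$ for $|v|\le1$, and $\mathrm EH(x,p_1)^2\le A\theta(x)$. Since $v_+\le e^{\lambda v}/\lambda$,
$$\mathrm E(T(x)-6A\tau r)_+\le4re^{-2A\tau^2a(x)}\le4re^{-a_*\tau^2}e^{-a(x)}.$$
By (3) and Markov's inequality, $N\int(T-6A\tau r)_+\le r$ outside an event of probability $4e^{-a_*\tau^2}$. The claim follows from the bound on $\langle\cdot\rangle$ in Section 3.1. □

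**Lemma 2.** *There is a kernel $Q$ with $H\le Q\le2N$, $Q1\le1$ and $H1\ge Q1-\frac12$, such that $\|e-Qe\|_\infty\le4r$ whenever $e$ is a difference of two elements of $\mathcal F(M)$.*

*Proof.* The rows of $\Gamma_0=\Gamma-H$ have mass at most $1/2$. Put $Q=\sum_{j\ge0}\Gamma_0^jH$. Then $H\le Q\le2N$, and
$$I-Q=\sum_{j\ge0}\Gamma_0^j\,(I-\Gamma).$$
Applied to the constant function, this identity gives $Q1\le\Gamma1\le\min(1,H1+\frac12)$. By Hölder's inequality,
$$|e(p)-\Gamma e(p)|=t(p)|\Gamma Le(p)|\le2r.$$
The identity then gives $\|e-Qe\|_\infty\le4r$. □

Add an absorbing point $\dagger$, which receives the missing mass $1-Q1$, and set $H(\dagger,\cdot)=0$. This defines a Markov kernel $\bar Q$ on $\Omega\cup\{\dagger\}$. Let $(X_j)$ be the corresponding chain, independent of the data. We write $\mathrm E_p$ and $\mathrm P_p$ for integration over the chain alone, started at $p$.

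Let $\mathcal I$ be the set of non-degenerate closed subintervals of $[0,1]$ whose endpoints are multiples of $1/\lfloor1/r\rfloor$. There are at most $r^{-2}$ of them, each of length at least $r$. For $I\in\mathcal I$, define
$$\hat H_Ih(x)=\frac1{n|I|}\sum_i\mathbb I(U_i\in I)H(x,p_i)h(p_i).$$
The next lemma is the main step. It shows that a nearly invariant function which is small at $p$ cannot be large on the sparse set of observations with $U_i\in I$, even if it is chosen after seeing the data.

**Lemma 3.** *Let $r$ be below a suitable absolute constant, and let $k\ge1$ be an integer. With probability at least $1-\exp(-r^{-1/2}/2)$,*
$$\frac1k\sum_{j=1}^k\mathrm E_p\hat H_Ih(X_j)\le16A\Big\{h(p)+k\zeta+\frac\ell k+\sqrt r\Big\}$$
*simultaneously for all $I\in\mathcal I$, $p\in\Omega$, $\zeta\in[0,1/k]$, and measurable $h:\Omega\cup\{\dagger\}\to[0,2]$ with $|\bar Qh-h|\le\zeta$.*

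*Proof.* Put $\Lambda=r^{-1/2}$.

*Step 1: a fixed function.* For $x\in\Omega$ and deterministic $\psi$ with values in $[0,1]$, let
$$D_x(\psi)=\{\hat H_I\psi(x)-2AQ\psi(x)-1/\Lambda\}_+ .$$
The variable $S=\hat H_I\psi(x)$ is a sum of independent terms in $[0,\sigma]$, where $\sigma=r/a(x)$. Its mean is at most $AQ\psi(x)$. Therefore $\mathrm Ee^{S/\sigma}\le e^{2AQ\psi(x)/\sigma}$, and
$$\mathrm ED_x(\psi)\le\sigma e^{-1/(\Lambda\sigma)}\le\Lambda^{-2}e^{-\Lambda a(x)}\le\Lambda^{-2}e^{1-\Lambda}e^{-a(x)}. \tag{6}$$

*Step 2: reduction to fixed functions.* Let $\bar\mu$ be $\mu$ plus a unit mass at $\dagger$. Let $Q_1$ be the density of $\bar Q$ with respect to $\bar\mu$, and put $Q_{l+1}(x,y)=\int Q_1(x,z)Q_l(z,y)\,d\bar\mu(z)$. These densities are at most $2N$ for $y\in\Omega$, and at most $2n$ everywhere. For $1\le l\le k$, define
$$\psi_{l,x,y}(z)=\min\Big\{1,\frac{Q_l(z,y)}{\Lambda Q_{l+1}(x,y)}\Big\},$$
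$$\vartheta_{l,x}(z)=\int Q_l(z,y)\,\mathbb I\{Q_l(z,y)>\Lambda Q_{l+1}(x,y)\}\,d\bar\mu(y),$$
with $\psi_{l,x,y}=0$ if the denominator vanishes. Both take values in $[0,1]$, and $Q\psi_{l,x,y}(x)\le1/\Lambda$. Every $h$ in the statement satisfies
$$h(z)\le k\zeta+\bar Q^lh(z)\le k\zeta+\Lambda\int\psi_{l,x,y}(z)h(y)Q_{l+1}(x,y)\,d\bar\mu(y)+2\vartheta_{l,x}(z).$$
Applying the positive operator $\hat H_I$ gives
$$\hat H_Ih(x)\le3Ak\zeta+3A\bar Q^{l+1}h(x)+4AQ\vartheta_{l,x}(x)+2/\Lambda+2\mathcal E_{l,I}(x), \tag{7}$$
where
$$\mathcal E_{l,I}(x)=D_x(1)+D_x(\vartheta_{l,x})+\Lambda\int D_x(\psi_{l,x,y})Q_{l+1}(x,y)\,d\bar\mu(y).$$
At $x=\dagger$, inequality (7) holds with $Q\vartheta_{l,x}(x)$ and $\mathcal E_{l,I}(x)$ set to zero.

The remainder $\mathcal E_{l,I}$ does not depend on $h$. By (3) and (6), $\mathrm E\,N\int\mathcal E_{l,I}\le3e^{1-\Lambda}$. Hence the event
$$\sum_{I\in\mathcal I}\frac1k\sum_{l=1}^kN\int\mathcal E_{l,I}\le\frac1\Lambda \tag{8}$$
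fails with probability at most $3\Lambda^5e^{1-\Lambda}$. This is at most $e^{-\Lambda/2}$ for small $r$.

*Step 3: entropy.* For $1\le j\le k$, take $l=k+1-j$ and set
$$\rho_j=\frac{Q_l(X_{j+1},X_{k+2})}{Q_{l+1}(X_j,X_{k+2})}.$$
By the Markov property, $\mathrm E_pQ\vartheta_{l,X_j}(X_j)\le\mathrm P_p(\rho_j>\Lambda)$.

Given $X_j$, the variable $\rho_j$ is the likelihood ratio of the law of $(X_{j+1},X_{k+2})$ to the product of its marginals. The function $\rho\log\rho-\rho+1$ is non-negative, and it is at least $\rho(\log\Lambda-1)$ when $\rho>\Lambda$. Integrating it against that product gives
$$(\log\Lambda-1)\,\mathrm P_p(\rho_j>\Lambda)\le\mathrm E_p\log\rho_j .$$
The right-hand side equals $d_{j+1}-d_j$, where $d_j=\mathrm E_p\log Q_{k+2-j}(X_j,X_{k+2})$. We have $d_j\le\log(2n)$. Since $\bar\mu$ has mass two, Jensen's inequality gives $d_j\ge-\log2$. The sum over $j$ telescopes, so for $r\le e^{-4}$,
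$$\sum_{j=1}^k\mathrm P_p(\rho_j>\Lambda)\le\frac{\log(4n)}{\log\Lambda-1}\le4\ell. \tag{9}$$

*Step 4: averaging.* Evaluate (7) at $x=X_j$ with $l=k+1-j$, apply $\mathrm E_p$, and average over $j$. The second term becomes $3A\bar Q^{k+2}h(p)\le3A\{h(p)+3k\zeta\}$. The third is at most $16A\ell/k$, by (9). On the event (8), the last is at most $4/\Lambda$, because $X_j$ has density at most $2N$ on $\Omega$. The total is at most $3Ah(p)+12Ak\zeta+16A\ell/k+6\sqrt r$. □

**Proof of Theorem 2 and Remark 1:** Set
$$\epsilon=2^{-14}A^{-5},\qquad k=\lceil\ell/\epsilon\rceil,\qquad\kappa_0=14A\tau r,\qquad W_*=\max(4kr/\epsilon,\ 200A^2\kappa_0).$$
Take $C$ so large that $\tau r\le1/C$ implies $\sqrt r\le\epsilon$, $200A^2\kappa_0\le1$, and the conditions of Lemmas 1 and 3.

Since $Z\le2\langle T\rangle$, Lemma 1 gives $\mathrm P(Z>\kappa_0)\le\mathrm P(\langle T\rangle>\kappa_0/2)\le\delta^2/2$. If $\kappa>\kappa_0$, the conditional probability of $Z>\kappa_0$ exceeds $\delta$. Hence $\mathrm P(\kappa>\kappa_0)\le\delta/2$.

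We work on the event where $\langle T\rangle\le\kappa_0/2$, $\kappa\le\kappa_0$, and the conclusion of Lemma 3 holds. This event has the required probability and does not depend on $\alpha$, $B$ or $j$.

*Claim.* Let $W\ge W_*$. If every element of $\mathcal C^j_\alpha(B)$ is uniformly within $W$ of $f_\alpha$, then every element of $\mathcal C^{j+1}_\alpha(B)$ is within $(1-\epsilon)W$.

Starting from $W=B+\|f_\alpha\|_\infty$, the claim and the nesting of the sets bound the distance after $j$ steps by $\max\{W_*,(1-\epsilon)^j(B+\|f_\alpha\|_\infty)\}$. As $r\le W_*\le C(\ell+\tau)r$, this proves (5) and the width statement in Remark 1. The coverage statement there was shown in the proof of Theorem 1.

To prove the claim, let $s=\min(W,1)/(3A)$, so that $s\ge4r$. There is an $I\in\mathcal I$ with $|I|\le8A^3s$ such that
$$U_i\le\alpha+s\ \text{ and }\ Y_i\ge f_\alpha(p_i)-W\quad\Longrightarrow\quad U_i\in I.$$
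If $W\le1/(2A^2)$, Assumption 2 shows that it suffices to round $[\alpha-2AW,\alpha+s]$ outwards to the grid. Otherwise take $I=[0,1]$, since then $6A^3s\ge1$.

For $|v|\le W$, we have
$$\mathbb I\{Y_i<f_\alpha(p_i)+v\}\ \ge\ \mathbb I(U_i\le\alpha+s)-2(1-v/W)\,\mathbb I(U_i\in I). \tag{10}$$
The only case to check is that of $U_i\le\alpha+s$ and $Y_i\ge f_\alpha(p_i)+v$. Then $U_i\in I$ and $v\le As\le W/3$, so the right-hand side is negative.

The right-hand side of (10) is affine in $v$, and $I_i\subset f_\alpha(p_i)+[-W,W]$. It is therefore also a lower bound for $\varphi_i^+(f_\alpha(p_i)+v)$ whenever $f_\alpha(p_i)+v\in I_i$.

Take $f\in\mathcal C^{j+1}_\alpha(B)$. Put $h=1-(f-f_\alpha)/W$ on $\Omega$, and $h(\dagger)=1$. Then $0\le h\le2$. By Lemma 2, $|\bar Qh-h|\le\zeta=4r/W$, and $k\zeta\le\epsilon$.

Suppose that $h(p)\le\epsilon$ for some $p\in\Omega$. The function $w=(2k)^{-1}\sum_{l=1}^kQ_l(p,\cdot)$, restricted to $\Omega$, is allowed in the definition of $\langle\cdot\rangle$. Thus (4) and (10) give
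$$\kappa\ge-Z+s\int w(x)\frac1n\sum_iH(x,p_i)\,dx-2|I|\int w\,\hat H_Ih. \tag{11}$$

For $l\le k+1$, we have $\mathrm P_p(X_l=\dagger)\le\bar Q^lh(p)\le3\epsilon\le1/4$. Since $H1\ge Q1-\frac12$, it follows that $\int wH1\ge1/8$. The first integral in (11) is therefore at least $1/(8A)-\langle T\rangle\ge1/(16A)$.

By Lemma 3, the subtracted term in (11) is at most $8A^3s\cdot16A\cdot4\epsilon=s/(32A)$. Consequently,
$$2\kappa_0\ge\kappa+Z\ge\frac{s}{32A}=\frac{\min(W,1)}{96A^2}.$$
This contradicts $\min(W,1)\ge200A^2\kappa_0$. Hence $f-f_\alpha\le(1-\epsilon)W$ everywhere.

The lower bound follows in the same way from the second constraint in (4). One uses $h=1+(f-f_\alpha)/W$, the indicator $\mathbb I(U_i>\alpha-s)$, and the interval $[\alpha-s,\alpha+2AW]$. □

**Proof of Theorem 3:** *Step 1: a perturbation at each location.* Fix $p$ with $\theta=\theta(p)>0$, and write $t=t(p)$ and $\Gamma=\Gamma(p,\cdot)$. The mass of $\Gamma$ exceeds $1/2$, so $t<2r/M$. By maximality and continuity, $Mt\|\Gamma\|_{m'}=r$.

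The set $S=\{\Gamma>\theta\}$ satisfies $\int_S\Gamma=\frac12+\theta\mu(S)\le1$. Hence $\mu(S)\le V(p)/2$, and
$$\int_{S^c}\Gamma^{m'}\le\theta^{m'-1}/2\le\int_S\Gamma^{m'}.$$
It follows that $\|\Gamma\,\mathbb I_S\|_{m'}\ge\|\Gamma\|_{m'}/2$. By duality, there is a bounded $g\ge0$, supported on $S$, with $\|g\|_m\le M/4$ and $\int\Gamma g\ge M\|\Gamma\|_{m'}/16$.

Put $\chi_p=tG_tg$. The resolvent identity gives $L\chi_p=g-G_tg$. By Assumption 1(i) and (iii), $G_t$ is a contraction on every Lebesgue space. In particular,
$$\|\chi_p\|_2\le t\|g\|_2\le(tM/4)\,\mu(S)^{1/2-1/m}.$$
Hölder's inequality gives $\frac12\le\|\Gamma\|_{m'}\mu(S)^{1/m}$, that is, $tM\le2r\mu(S)^{1/m}$. Altogether,
$$\chi_p(p)\ge r/16,\qquad\|L\chi_p\|_m\le M/2,\qquad n\|\chi_p\|_2^2\le a(p)/8. \tag{12}$$

*Step 2: packing.* There is an $s\ge1$ such that $\Omega_s=\{a\le s\}$ is non-empty, and either $s=1$ or $N\mu(\Omega_s)\ge e^{s/2}/2$. If $a_*<1$, take $s=1$. Otherwise, the failure of (3) gives
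$$1<N\int e^{-a}=\int_1^\infty N\mu(\Omega_s)e^{-s}\,ds,$$
which is impossible if $N\mu(\Omega_s)<e^{s/2}/2$ for all $s\ge1$.

For $p\in\Omega_s$, Chebyshev's inequality and (12) give $\mu\{\chi_p>r/32\}\le128s/N$. We can thus choose successively $x_1,\dots,x_J\in\Omega_s$ with $\chi_{x_i}(x_j)\le r/32$ for $i<j$, where
$$J\ge\max\{1,\ e^{s/2}/(256s)\}.$$
Treating $s\le40$ and $s>40$ separately gives $\log(J+1)\ge s/60$.

*Step 3: testing.* Take $f^{(0)}\in\mathcal F(M/2)$, and let $f^{(j)}=f^{(0)}+\chi_{x_j}/8\in\mathcal F(M)$. These $J+1$ fields are at mutual uniform distance at least $r/256$. The corresponding laws of the data satisfy
$$\mathrm{KL}(\mathrm P_j,\mathrm P_0)=n\|\chi_{x_j}\|_2^2/128\le s/1024<\tfrac18\log(J+1).$$
The events $E_j=\{\|\hat f-f^{(j)}\|_\infty<r/512\}$ are disjoint. Suppose that $\mathrm P_j(E_j)>2/3$ for all $j$. Then $\mathrm P_0(E_j)\le1/(3J)$ for some $j\ge1$. The data processing inequality yields
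$$\mathrm{KL}(\mathrm P_j,\mathrm P_0)\ge\tfrac23\log(2J)-\tfrac13\log3\ge\tfrac18\log(J+1),$$
a contradiction. □

**Proof of Corollary 1:** For large $n$, we have $\ell\le1+2/\xi$, while $\tau$ is bounded in terms of $\delta$. Theorem 2 gives the first statement. For the second, apply the proof of Theorem 3, with $r=r_n/2$, to the midpoint of the band. □

**Proof of Corollary 2:** The estimator is non-crossing by construction. By Theorem 1, with probability at least $1-\delta$, we have $f_\alpha\in\mathcal C_{\alpha,M'}$ for all $\alpha$ and all grid values $M'\ge M_0$. The true family is non-decreasing in $\alpha$. On this event, therefore, $\hat M\le M_0$ and $\hat f_\alpha\in\mathcal C_{\alpha,M_0}$. Theorem 2 gives the error bound. □

**Proof of Proposition 1:** Let $1/r$ be a large integer, and put $D=r^{-4}$ and $n=rD^k$, so that $\ell=4k$. Let $\Omega$ be the rooted $D$-ary tree of depth $k$, with the uniform measure. Then $D^k\le|\Omega|\le2D^k$.

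Let $P$ average over the children of a vertex, with $Pf=0$ at the leaves, and set $L=3(I-P)/r$. The row and column sums of $P$ are at most one, so Assumption 1 holds. Moreover, $t(p)\ge r$. In the geometric series for $G_{t(p)}$, the term $P^0$ thus has mass at most $1/4$. The other terms together have density at most $|\Omega|/D$. Hence $a\ge nr^2D/|\Omega|\ge1/(2r)$, and $r$ is admissible when it is small.

The root is observed with probability at most $r$. The number of locations among the children of a given vertex is binomial, with mean at most $rD$. By Chernoff's inequality and a union bound, with probability tending to one, the root is unobserved and no vertex has more than $D/k$ observed children.

On this event, let $g=0$ at the observed vertices and at their descendants. At any other vertex, of depth $j$, let $g=r(k-j)/6$. Then $0\le g-Pg\le r/3$, so $g\in\mathcal F(1)$, and $g=\ell r/24$ at the root. Given the locations, the fields $g$ and $0$ generate the same law for the data. The band must then contain both, with conditional probability at least $1-2\delta$. □

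**Proof of Proposition 2:** We use three consequences of the definition of $\theta$.

(V1) If a set $S$ carries mass at least $3/4$ under $\Gamma(p,\cdot)$, then $V(p)\le4\mu(S)$.

(V2) If removing mass at most $1/2$ from $\Gamma(p,\cdot)$ leaves a density at most $1/v$, then $V(p)\ge v$.

(V3) $V(p)\ge2/\|\Gamma(p,\cdot)\|_2^2$, because $(\Gamma-\theta)_+\le\Gamma^2/(4\theta)$.

Let $P_s$ be the heat semigroup, so that $G_t=t^{-1}\int_0^\infty e^{-s/t}P_s\,ds$. We take $r\le1$, and write $c_0$ and $C$ for positive constants that may change from line to line.

(a) The transport term does not contribute to the energy identity, and $P_s$ and its adjoint are contractions on $L^1$. Nash's argument ([18], [19, Chapter 6]) gives $\|P_s\|_{L^1\to L^\infty}\le C/\min(s,1)$, with $C$ depending only on $\Omega$ and $k_0$. By interpolation and integration,
$$\|G_t(p,\cdot)\|_{m'}\le C\min(t,1)^{-1/m},\qquad2\le m\le\infty.$$
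Hence $t(p)\ge c_0r^{m'}$. By (V3) and the case $m=2$ of this bound, $V(p)\ge c_0r^{m'}$. For $r=C\nu_n^{1/(2+m')}$ we obtain $a_*\ge\log n$, which implies (3).

(b) Here $G_t1=1$, so $t(p)=r$. The kernel $\Gamma(p,\cdot)$ is the law, at an exponential time of mean $r$, of a reflected Brownian motion with horizontal drift of speed $\eta$. Put $v(r)=\sqrt r\min(1,\sqrt r+\eta r)$. A rectangle of area at most $Cv(r)$ carries mass $3/4$, so $V\le Cv(r)$ by (V1).

Times $s<r/2$ contribute mass less than $1/2$. At later times, the vertical coordinate has density at most $C/\sqrt r$. On the real line, the horizontal coordinate at the exponential time has a two-sided exponential density, with maximum $(4r+\eta^2r^2)^{-1/2}$. Its periodisation is at most $1+2(4r+\eta^2r^2)^{-1/2}$. The coordinates are independent given the time, so (V2) gives $V\ge c_0v(r)$.

Thus $a(p)\asymp nr^2v(r)$, uniformly in $p$ and $\eta$. Let $r^\circ$ solve $nr^2v(r)=\log n$. A large multiple of $r^\circ$ is admissible. If $r\le n^{-9/20}$, then $a_*<1$. If $n^{-9/20}<r\le c_0r^\circ$, then $\sup a<\log N$, and the second condition in (3) fails. Hence $r_n\asymp r^\circ$. Solving $\min\{r^{5/2},\max(r^3,\eta r^{7/2})\}\asymp\nu_n$ gives the three regimes.

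(c) The intrinsic and Euclidean distances on $\Omega$ are comparable. The ball of centre $x$ and radius $\rho\le1$ has area of order
$$v(x,\rho)=\rho\min\{\rho,(x_1+\rho)^\gamma\},$$
so $\mu$ is doubling.

We next check the Poincaré inequality at scale $\rho$, using the coordinates $(y_1,\omega)$ with $\omega=y_2/y_1^\gamma$. If $\rho<c_0x_1^\gamma$, the map $y\mapsto(y_1,x_1^\gamma\omega)$ is uniformly bi-Lipschitz from a neighbourhood of the ball onto a rectangle, which suffices. Otherwise, the ball is comparable to the slab $\Omega\cap\{|y_1-x_1|<\rho\}$. There $\mu$ becomes a multiple of the product measure $y_1^\gamma\,dy_1\,d\omega$, and in the new coordinates $|\partial_{y_1}f|\le C|\nabla f|$ and $|\partial_\omega f|\le C\rho|\nabla f|$. Tensorising the one-dimensional Poincaré inequalities for log-concave weights gives the constant $C\rho^2$.

Doubling and the Poincaré inequality imply the Gaussian bound [21]
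$$P_s(x,y)\le C\,v(x,\min(\sqrt s,1))^{-1}\exp\{-|x-y|^2/(Cs)\}.$$
As in (b), $t(x)=r$, and (V1) and (V2) give $V(x)\asymp v(x,\sqrt r)$. With $a_0=nr^{(5+\gamma)/2}$, this means that
$$a(x)\asymp\min\{nr^3,\ a_0(1+x_1/\sqrt r)^\gamma\}.$$
If $a_0$ is below a small constant, then $a_*<1$. If $a_0$ equals a large constant, then $nr^3$ grows as a power of $n$. In that case, for large $n$, we have $a_*\ge1$ and
$$N\int e^{-a}\le Ne^{-c_0nr^3}+Ca_0\int_0^\infty z^\gamma e^{-c_0a_0(1+z)^\gamma}\,dz\le1 .$$
Hence $r_n\asymp n^{-2/(5+\gamma)}$. □
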